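# Classifying Predicates and Arbitrary Functions: The Exact Gap

Claude

*Autonomous unpublished manuscript*

Keywords: classification, inductive inference, mind changes, oracles, probabilistic machines

**Abstract.** Smith, Wiehagen and Zeugmann split the recursive functions into three classes that cannot be classified in the limit, although their restrictions to predicates can be classified with two mind changes. We determine how large such a gap can be when predicates may encode functions in any effective way, and the classifier for predicates has to be computed from the encoding. For every $c\ge 1$ we split the recursive functions into $c+1$ classes such that, for each encoding, a classifier without mind changes exists and one with $c$ mind changes can be computed. Nevertheless, no machine classifies arbitrary recursive functions with probability greater than $1/(c+1)$, unless it has a high oracle. All parameters are optimal. Every problem with disjoint classes that is uniformly solvable on predicates with $c$ mind changes is solvable in general with probability $1/(c+1)$, and deterministically with any high oracle. For overlapping classes a gap appears already for $c=0$, and it is closed by exactly those oracles that compute an r-cohesive set.

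## 1. Introduction

A learning machine reads the values of a recursive function and has to converge to a program for it (cf. Gold (1967)). A *classification machine* receives the same data, but has to converge only to the name of one of finitely many classes containing the function (cf. Wiehagen and Smith (1995)). In many situations the data are answers to yes-or-no questions, so that the function is a *predicate*. One would like to know how much easier classification becomes in this case.

Smith, Wiehagen and Zeugmann (1997, Theorem 1) proved that there is a difference. They gave a partition of the recursive functions into three classes that is not classifiable, whereas its restriction to predicates is classifiable with two mind changes. They extended this to more than three classes, and asked for a better understanding of when the phenomenon occurs.

Two observations show what a stronger result should look like. The diagonal function in their proof satisfies $f(x)\le x$. Such functions can be written as predicates in an obvious way, and under this encoding their problem is unsolvable for predicates, too. Hence one should admit *all* effective encodings. On the other hand, let $Y$ be a set that is not recursive in the limit, and classify $f$ according to whether $f(0)\in Y$. This problem is unsolvable. Yet it is trivial under each single encoding, because the finitely many relevant bits of $Y$ can be built into the machine. Hence one should also require that the machine be *computable from the encoding*. We call problems meeting both demands *uniformly predicate classifiable*.

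We show that the gap survives both demands, and we find its exact size. Consider the problems with $k$ disjoint classes that are uniformly predicate classifiable with $c$ mind changes. The best success probability that can be guaranteed for them on arbitrary recursive functions is
$$\frac{1}{\min\{k,\,c+1\}}.$$
This value is the same relative to every oracle that is not high, and it is $1$ relative to every high oracle. In particular, two classes and one mind change suffice for a problem on which no machine does better than tossing a coin. Solving that problem requires the same oracles as learning all recursive functions (cf. Adleman and Blum (1991)).

Classification with oracles has been studied by Gasarch et al. (1998), Stephan (2001), and Case et al. (2004). The idea of measuring a classification problem by the oracles that solve it, high ones in particular, comes from this work. Case et al. classify recursive languages, so their hard problems are already hard for predicates.

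The work closest to our methods compares programs with graphs as inputs. Kreisel, Lacombe and Shoenfield (1957) proved that a property of recursive functions decidable from programs is decidable from graphs. Friedberg (1958) showed that this fails for semidecidability. Hoyrup and Rojas (2015, Theorem 4.2) found a class that is semidecidable from programs but not $\Sigma^0_2$, and hence not classifiable. Their class consists of predicates, so it does not separate predicates from arbitrary functions. Our basic class is semidecidable from a program for a mere *majorant* of the input, and it is not $\Sigma^0_2$ relative to any non-high oracle. The outer form of its definition, "for every $n$ some small program accounts for an initial segment," is taken from Hoyrup and Rojas (2015) and Hoyrup (2015). Our upper bound uses their technique for replacing a program by a bound on a program, which we extend to several, possibly overlapping, classes.

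After fixing the definitions in Section 2, we proceed in three steps. Firstly, we construct the hard partitions (cf. Theorem 3). Secondly, we prove that no problem with disjoint classes is harder (cf. Theorems 6 and 7, and Corollary 8). Thirdly, we treat overlapping classes (cf. Theorem 9).

## 2. Technical Preliminaries

Let $\mathbb N=\{0,1,2,\ldots\}$. We fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$ and write $\Phi_e(x)$ for the number of steps of program $e$ on input $x$, with $\Phi_e(x)=\infty$ if it does not halt. The classes of all recursive functions and of all $\{0,1\}$ valued recursive functions are $\mathcal R$ and $\mathcal R_{0,1}$, respectively. "Almost all" means all with finitely many exceptions.

We write $f^n$ for $(f(0),\ldots,f(n))$. The *support* of $f$ is $\{x\mid f(x)\ne0\}$. We write $f\le_n h$ iff $f(x)\le h(x)$ for all $x\le n$, and $f\le h$ iff this holds for all $x$. In the latter case $h$ is a *majorant* of $f$. Let $\mathcal R_{\le h}=\{f\in\mathcal R\mid f\le h\}$.

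An oracle $X$ is *high* iff $\emptyset''\le_T X'$. An infinite set $Y$ is *r-cohesive* iff every $\chi\in\mathcal R_{0,1}$ takes the same value on almost all elements of $Y$. A class $\mathcal G$ of total functions is $\Pi^0_2(X)$ iff $\mathcal G=\{f\mid \forall m\,\exists r\ Q(m,f^r)\}$ for some $X$-recursive relation $Q$. We use the following known facts.

(F1) $X$ is high iff there is a total $X$-recursive function $E$ such that every $h\in\mathcal R$ satisfies $h(x)\le E(x)$ for almost all $x$ (Martin (1966)).

(F2) $X$ is high iff some machine with oracle $X$, when fed any $f\in\mathcal R$, converges to a program for $f$ (Adleman and Blum (1991)).

(F3) Every high oracle computes an r-cohesive set (Jockusch (1973)), and so does some oracle that is not high (Jockusch and Stephan (1993)).

A *problem* is a tuple $\mathbf S=(S_0,\ldots,S_{k-1})$ of subsets of $\mathcal R$, where $k\ge2$. Its union is denoted by $S$. It is *disjoint* iff its classes are pairwise disjoint. A hypothesis $j$ is *correct* for $f$ iff $f\in S_j$. The *restriction* of $\mathbf S$ to $U$ is $(S_0\cap U,\ldots,S_{k-1}\cap U)$.

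A *classification machine* (abbr. CM) reads $f(0),f(1),\ldots$ and from time to time outputs a hypothesis from $\{0,\ldots,k-1\}$. A *mind change* occurs when a hypothesis differs from the preceding one. Let $M(f^n)$ be the last hypothesis that $M$ outputs within $n$ steps, and "?" if there is none. Thus $M(f^n)$ is always defined and is computable from $f^n$. This clocking does not affect the notion of classification used by Smith, Wiehagen and Zeugmann (1997), which we recall next.

**Definition 1.** *A CM $M$ classifies $f$ iff there is a hypothesis $j$ correct for $f$ with $M(f^n)=j$ for almost all $n$. For $c\in\mathbb N\cup\{*\}$, let $\mathbf S\in CL^c$ iff some CM classifies every $f\in S$ with at most $c$ mind changes, where $*$ means finitely many.*

We put $CL=CL^*$ and $FCL=CL^0$. If the machine may query the oracle $X$, we write $CL[X]$.

Teams and probabilistic machines are defined as in learning theory (cf. Smith (1982), Pitt (1989)). A probabilistic CM may toss a fair coin in each step.

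**Definition 2.** *A finite team of CMs classifies $\mathbf S$ iff every $f\in S$ is classified by at least one of its members. A probabilistic CM classifies $\mathbf S$ with probability $\gamma$ iff it classifies each $f\in S$ with probability at least $\gamma$.*

A team of $m$ machines yields probability $1/m$, since a member can be chosen uniformly at random. In particular, blind guessing classifies any $k$ classes with probability $1/k$.

A *decoder* is an oracle program $\Theta$ that computes a total function $\Theta(q)$ from every $q\colon\mathbb N\to\{0,1\}$. We let $\rho_\Theta(\mathbf S)$ be the problem whose $j$th class is $\{q\in\mathcal R_{0,1}\mid\Theta(q)\in S_j\}$. If $\Theta$ is the identity, this is the ordinary restriction $\rho(\mathbf S)$ to predicates.

**Definition 3.** *A problem $\mathbf S$ is uniformly predicate classifiable with at most $c$ mind changes, written $\mathbf S\in PCL^c$, iff some algorithm transforms every decoder $\Theta$ into a CM witnessing $\rho_\Theta(\mathbf S)\in CL^c$.*

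Decoders have to be total on nonrecursive predicates as well, since otherwise a well-known coding rules out any gap. Take an infinite recursive binary tree without infinite recursive paths (cf. Kleene (1952)), and list the minimal strings outside it as $\tau_0,\tau_1,\ldots$. Then $f\mapsto\tau_{f(0)}\tau_{f(1)}\cdots$ is a bijection from $\mathcal R$ onto $\mathcal R_{0,1}$ that is computable in both directions.

It is convenient to work with majorants instead of decoders.

**Lemma 1.** *Let $\mathbf S$ be a problem and $c\in\mathbb N\cup\{*\}$.*

(1) *$\mathbf S\in PCL^c$ iff there is an effective sequence $N_0,N_1,\ldots$ of CMs such that, whenever $\varphi_e\in\mathcal R$, the machine $N_e$ classifies every $f\in S\cap\mathcal R_{\le\varphi_e}$ with at most $c$ mind changes.*

(2) *If the restriction of $\mathbf S$ to $\mathcal R_{\le h}$ is in $FCL$ for every $h\in\mathcal R$, then $\rho_\Theta(\mathbf S)\in FCL$ for every decoder $\Theta$.*

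*Proof.* Let $\Theta$ be a decoder. By König's lemma, for every $x$ there is a common bound on the lengths of all computations $\Theta(q)(x)$, and such a bound can be found by search. Hence $h(x)=\max_q\Theta(q)(x)$ is recursive, and a program for $h$ can be computed from $\Theta$. To classify $q$, run a CM for the restriction to $\mathcal R_{\le h}$ on $\Theta(q)$. This proves (2) and the sufficiency in (1).

For the necessity, let $\Theta_e$ cut $q$ into consecutive blocks of lengths $\varphi_e(0)+1,\varphi_e(1)+1,\ldots$, and let $\Theta_e(q)(x)$ be the number of ones in block $x$. If $\varphi_e\in\mathcal R$, this is a decoder. The machine $N_e$ first computes the CM belonging to $\Theta_e$. It then runs this CM on the predicate whose block $x$ is $1^{f(x)}0^{\varphi_e(x)+1-f(x)}$. ☒

Finally, we replace the programming system by a list of functions with decidable graphs. Put
$$T_0(p)=p,\qquad T_{e+1}(p)=p+\max\{\varphi_e(x)+\Phi_e(x)\mid x\le p\},$$
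where $T_{e+1}(p)=\infty$ if one of these computations diverges. Every $T_a$ is nondecreasing and satisfies $T_a(p)\ge p$. The relation $T_a(p)=t$ is decidable for $a,p,t\in\mathbb N$. We call $a$ *total* iff $T_a$ is finite everywhere. Otherwise $T_a(p)$ is finite for only finitely many $p$. If $\varphi_e\in\mathcal R$, then $e+1$ is total and $\varphi_e\le T_{e+1}$.

## 3. Uniform Classification of Predicates versus Classification of Arbitrary Functions

In this section we construct the hard partitions. The difficulty is that a machine with an oracle must be defeated by a *recursive* function, whose construction cannot observe that machine.

The following lemma provides such functions. In its applications, $D(s)$ bounds the time the machine needs to react to all functions from the finite set
$$B_s=\{z\mid z(x)\le s+1\text{ for }x\le s,\text{ and }z(x)=0\text{ for }x>s\}.$$
The function $g$ below escapes all quickly computable majorants with small programs. Still, infinitely often it looks like a member of $B_s$ long enough for the machine to react.

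**Lemma 2.** *Let $X$ be an oracle that is not high, and let $D$ be a total $X$-recursive function. Then there are strictly increasing recursive sequences $(s_i)$ and $(u_l)$, a number $e<s_{u_0}$ with $\varphi_e\in\mathcal R$, and an infinite $X$-recursive set $L$ with the following property. Write $I_l=\{i\mid u_l\le i<u_{l+1}\}$ and $n_l=s_{u_l}$. For every $\beta\in\mathcal R_{0,1}$ there is $g\in\mathcal R_{\le\varphi_e}$ such that*

(1) *the support of $g$ is $\{s_i\mid i\ge u_0\}$, and $g(s_i)\equiv\beta(i)\pmod 2$ for all $i\ge u_0$,*

(2) *if $i\in I_l$, $a\le n_l$ and $g\le_{s_i}T_a$, then $T_a(s_i)\ge s_{i+1}$,*

(3) *for every $l\in L$ there are $i\in I_l$ and $z\in B_{s_i}$ such that $D(s_i)<s_{i+1}$ and $z(x)=g(x)$ for all $x<s_{i+1}$.*

*Proof.* We start with a standard consequence of (F1).

*Claim.* For every total $X$-recursive $E$ there is a strictly increasing recursive sequence $(r_i)$ with $E(r_i)<r_{i+1}$ for infinitely many $i$.

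We may assume that $E$ is nondecreasing. By (F1), some $h\in\mathcal R$ satisfies $E(x)<h(x)$ infinitely often. We may take $h$ strictly increasing with $h(x)>x$. Put $y_0=0$ and $y_{j+1}=h(y_j)$. If $y_j\le x<y_{j+1}$ and $E(x)<h(x)$, then $E(y_j)<h(x)<y_{j+2}$. This happens for infinitely many $j$ of the same parity. Hence $(y_{2i})$ or $(y_{2i+1})$ is as required, and the claim is proved.

Apply the claim to $D$ to obtain $(s_i)$. Call $i$ *good* iff $D(s_i)<s_{i+1}$. Let $e$ be a program for $x\mapsto s_{x+1}+1$.

Next, let $E(u)$ be the least $v$ such that $[u,v)$ contains $s_u+2$ good indices. This function is total and $X$-recursive. Apply the claim to $E$ to obtain $(u_l)$, and delete finitely many initial terms so that $s_{u_0}>e$. Let $L$ be the set of all $l$ such that $I_l$ contains at least $n_l+2$ good indices. Then $L$ is infinite and $X$-recursive.

Given $\beta$, we define $g$ by recursion. It is zero outside $\{s_i\mid i\ge u_0\}$. Let $i\in I_l$, and suppose that $g$ is defined below $s_i$. A *witness* for $i$ is a number $a\le n_l$ such that
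$$T_a(s_i)<s_{i+1}\quad\text{and}\quad g(x)\le T_a(x)\text{ for all }x<s_i.$$
It is decidable whether a witness exists.

*Case 1.* There is a witness for $i$.

Let $g(s_i)$ be the element of $\{s_{i+1},s_{i+1}+1\}$ of parity $\beta(i)$.

*Case 2.* There is no witness for $i$.

Let $g(s_i)$ be the element of $\{1,2\}$ of parity $\beta(i)$.

Then $g$ is recursive and satisfies (1). In both cases $g(s_i)\le s_{i+1}+1$. Since $i\le s_i$, we get $g\le\varphi_e$.

If $a$ is a witness for $i$, then $g(s_i)>T_a(s_i)$. This proves (2), because a counterexample to (2) would be a witness. It also shows that $a$ is not a witness for any later index. Hence Case 1 occurs for at most $n_l+1$ indices in $I_l$.

Consequently, for $l\in L$ some good $i\in I_l$ falls under Case 2. We have $g(s_i)\le2\le s_i+1$, and $g(s_j)\le s_{j+1}+1\le s_i+1$ for $j<i$. Let $z$ agree with $g$ up to $s_i$ and be zero afterwards. Then $i$ and $z$ satisfy (3). ☒

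Now we can prove the main theorem.

**Theorem 3.** *For every integer $c\ge1$ there is a disjoint problem $\mathbf S=(S_0,\ldots,S_c)$ such that*

(1) *$S_0\cup\ldots\cup S_c=\mathcal R$, and every $S_j$ contains a predicate,*

(2) *if $X$ is not high, then no probabilistic CM with oracle $X$ classifies $\mathbf S$ with a probability greater than $1/(c+1)$,*

(3) *$\rho_\Theta(\mathbf S)\in FCL$ for every decoder $\Theta$,*

(4) *$\mathbf S\in PCL^c$.*

*Proof.* We first define a single class $A$. Let $f$ be a total function and $n\le p$. Let $x_0<\ldots<x_{m-1}$ be the points of the support of $f$ in $[n,p]$. We call $f$ *$n$-exposed at $p$* iff
$$\Phi_d(x_d)\le p\quad\text{and}\quad\varphi_d(x_d)=f(x_d)\qquad\text{for some }d<m.$$
A pair $(a,p)$ is an *$n$-certificate* for $f$ iff

(C1) $a\le n\le p$ and $T_a(p)<\infty$,

(C2) $f\le_p T_a$,

(C3) $f(x)=0$ for all $x$ with $p<x\le T_a(p)$, or $f$ is $n$-exposed at $p$.

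The *size* of the certificate is $T_a(p)$. Whether $f$ has an $n$-certificate of size at most $t$ can be decided from $n$, $t$ and $f^t$. We set
$$A=\{f\in\mathcal R\mid f\text{ has an }n\text{-certificate for every }n\}.$$
If $f(x)\le x$ for all $x\le n$, then $(0,n)$ is an $n$-certificate for $f$. If $f(0)>0$, then $f$ has no $0$-certificate. Thus a recursive predicate $f$ belongs to $A$ iff $f(0)=0$.

Write $f=\langle f_1,\ldots,f_c\rangle$, where $f_j(x)=f(cx+j-1)$, and call $f_1,\ldots,f_c$ the *tracks* of $f$. We define
$$S_j=\{f\in\mathcal R\mid\text{exactly }j\text{ of the }c\text{ tracks of }f\text{ belong to }A\}.$$
These classes are pairwise disjoint and satisfy (1).

*Claim 1.* Let $\varphi_e\in\mathcal R$ and $f\in\mathcal R_{\le\varphi_e}$. Then $f\in A$ iff $f$ has an $n$-certificate for every $n\le e$.

For every total $a$, every $n$ and every $f\in\mathcal R$, Condition (C3) holds for almost all $p$. This is clear if $f$ has finite support. Otherwise, taking for $d$ a program for $f$ shows that $f$ is $n$-exposed at almost all $p$. Now let $n>e$ and $a=e+1$. Since $f\le T_a$, the pair $(a,p)$ is an $n$-certificate for all large $p$. This proves Claim 1.

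*Claim 2.* Assertions (3) and (4) hold.

From a program for a recursive majorant $h$ of $f$ we can compute a program $e$ for $x\mapsto\max_{j<c}h(cx+j)$. This function majorizes all tracks of $f$.

For (4), let the machine search for certificates. At each moment its hypothesis is the number of tracks for which it has found $n$-certificates for all $n\le e$. This number is nondecreasing and lies between $0$ and $c$. By Claim 1 its limit is correct. Hence Lemma 1(1) applies.

For (3), fix $h$ and thus $e$. We equip the machine with a finite table. It tells which $a\le e$ are total and, for each other $a\le e$, lists the $p$ with $T_a(p)<\infty$. Let $a\le n\le e$. The machine can then decide whether a recursive track has an $n$-certificate with first component $a$. If $a$ is not total, there are only finitely many candidates to check. If $a$ is total, the machine searches for the least $p\ge n$ satisfying (C3), which exists by the proof of Claim 1. A certificate exists iff (C2) holds for this $p$, because (C2) for a larger number implies (C2) for $p$.

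By Claim 1, the machine thereby decides which tracks belong to $A$, and it outputs a single, correct hypothesis. Now Lemma 1(2) yields (3), and Claim 2 is proved.

For the rest of the proof fix an oracle $X$ that is not high. Let $Z$ be the set of all functions of finite support that do not belong to $A$.

*Claim 3.* Every $\Pi^0_2(X)$ class $\mathcal G$ with $Z\subseteq\mathcal G$ contains a member of $A$.

Let $\mathcal G=\{f\mid\forall m\,\exists r\ Q(m,f^r)\}$. Define $D(s)$ to be the least $t$ such that, for all $z\in B_s$ and all $m,n\le s$, at least one of the following holds:

(i) $z$ has an $n$-certificate of size at most $t$,

(ii) $Q(m,z^r)$ for some $r\le t$.

If $z\in A$, then (i) holds for all large $t$. Otherwise $z\in Z\subseteq\mathcal G$, and (ii) holds for all large $t$. Since $B_s$ is finite, $D$ is total and $X$-recursive.

Apply Lemma 2 to $D$. For $i\in I_l$ and $d=i-u_l$, put $\beta(i)=1$ if $\Phi_d(s_i)\le n_{l+1}$ and $\varphi_d(s_i)$ is even. In all other cases put $\beta(i)=0$. Then $\beta$ is recursive. Let $g$ be the function that Lemma 2 provides for $\beta$. Comparing parities, we obtain for all $i\in I_l$ that
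$$\Phi_{i-u_l}(s_i)\le n_{l+1}\quad\text{implies}\quad\varphi_{i-u_l}(s_i)\ne g(s_i).\tag{$*$}$$
Moreover, $g\le\varphi_e$ and $g$ vanishes on $[0,e]$. Thus $(0,n)$ is an $n$-certificate for $g$ whenever $n\le e$, and $g\in A$ by Claim 1.

Next we show that $g$ has no $n_l$-certificate $(a,p)$ with $p<n_{l+1}$. Suppose it has one, and choose $i\in I_l$ with $s_i\le p<s_{i+1}$. The points of the support of $g$ in $[n_l,p]$ are $x_d=s_{u_l+d}$ for $d\le i-u_l$. By $(*)$, the function $g$ is not $n_l$-exposed at $p$. Hence, by (C3), it vanishes on $(p,T_a(p)]$. Since $g(s_{i+1})\ne0$, it follows that
$$T_a(s_i)\le T_a(p)<s_{i+1}.$$
But $a\le n_l$ by (C1), and $g\le_{s_i}T_a$ by (C2). This contradicts Lemma 2(2).

Finally, let $m$ be given. Choose $l\in L$ with $n_l\ge m$, and take $i$ and $z$ from Lemma 2(3). Put $t=D(s_i)$. Then $t<s_{i+1}\le n_{l+1}$ and $z^t=g^t$. Since $m\le n_l\le s_i$, one of (i) and (ii) holds for $z$, $m$ and $n=n_l$. Alternative (i) would give $g$ an $n_l$-certificate $(a,p)$ with $p\le t<n_{l+1}$, which we have just excluded. Therefore (ii) holds, and $Q(m,g^r)$ for some $r$. Thus $g\in\mathcal G$, and Claim 3 is proved.

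Now let $M$ be a probabilistic CM with oracle $X$ that classifies $\mathbf S$ with probability $\gamma$. For (2) it suffices to consider rational $\gamma$. For a total function $f$, let $P_j(f)$ be the probability that $M(f^r)\in\{0,\ldots,j\}$ for infinitely many $r$.

*Claim 4.* For every $j\le c$ there are $g_1,\ldots,g_j\in A$ such that, for all $z_{j+1},\ldots,z_c\in Z$,
$$P_j(\langle g_1,\ldots,g_j,z_{j+1},\ldots,z_c\rangle)\ge(j+1)\gamma.$$

We use induction on $j$. For $j=0$ the functions in question belong to $S_0$, so $M$ converges to $0$ with probability at least $\gamma$.

Let $j<c$, and suppose that $g_1,\ldots,g_j$ have been found. For $\bar z=(z_{j+2},\ldots,z_c)$, which is the empty tuple if $j=c-1$, put
$$F(y,\bar z)=\langle g_1,\ldots,g_j,y,z_{j+2},\ldots,z_c\rangle.$$
Let $\mathcal G$ consist of all total $y$ such that $P_j(F(y,\bar z))\ge(j+1)\gamma$ for all tuples $\bar z$ over $Z$. By the induction hypothesis, $Z\subseteq\mathcal G$.

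We verify that $\mathcal G$ is $\Pi^0_2(X)$. Let $P_j(f,m,t)$ be the probability that $M(f^r)\in\{0,\ldots,j\}$ for some $r\in[m,t]$. This rational number is $X$-computable from $m$ and $f^t$. As $m$ grows, $\sup_tP_j(f,m,t)$ decreases to $P_j(f)$. Hence
$$P_j(f)\ge\delta\quad\text{iff}\quad\forall m\,\exists t\ \ P_j(f,m,t)>\delta-2^{-m}.$$
Furthermore, a function of finite support belongs to $Z$ iff it has no $\nu$-certificate for some $\nu$. Consequently, $y\in\mathcal G$ iff for all tuples $\bar z$ of functions of finite support, all $\nu_{j+2},\ldots,\nu_c$ and all $m$, there is a $t$ such that

- some $z_i$ has a $\nu_i$-certificate of size at most $t$, or
- $P_j(F(y,\bar z),m,t)>(j+1)\gamma-2^{-m}$.

The universal quantifiers range over finite objects. Since $g_1,\ldots,g_j$ are recursive, the disjunction is $X$-decidable from these objects and $y^t$. Thus $\mathcal G$ is $\Pi^0_2(X)$.

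By Claim 3 there is $g_{j+1}\in A\cap\mathcal G$. For every $\bar z$ over $Z$, the function $f=F(g_{j+1},\bar z)$ belongs to $S_{j+1}$. Hence $M$ converges on $f$ to $j+1$ with probability at least $\gamma$. This event is disjoint from the one measured by $P_j(f)$. Therefore
$$P_{j+1}(f)\ge P_j(f)+\gamma\ge(j+2)\gamma,$$
and Claim 4 is proved.

For $j=c$ we obtain $(c+1)\gamma\le P_c(\langle g_1,\ldots,g_c\rangle)\le1$. This is Assertion (2). ☒

Already the case $c=1$ strengthens Theorem 1 of Smith, Wiehagen and Zeugmann (1997) in each of its parts.

**Corollary 4.** *There is a partition $\mathbf S$ of $\mathcal R$ into two classes such that*

(1) *$\mathbf S$ is not classifiable with any probability greater than $1/2$, even relative to a non-high oracle,*

(2) *$\rho(\mathbf S)\in FCL$, and more generally $\rho_\Theta(\mathbf S)\in FCL$ for every decoder $\Theta$,*

(3) *$\mathbf S\in PCL^1$.*

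## 4. Mind Changes versus Teams and Probability

Theorem 3 spends one more mind change for every additional class. We now show that this is unavoidable.

The first step replaces a program for the input by an upper bound on such a program. This kind of additional information goes back to Freivalds and Wiehagen (1979). For a class and its complement, the next lemma is essentially contained in Theorem 3.3 of Hoyrup and Rojas (2015). Our self-referential programs, which switch from one function to another, are modeled on theirs. The selection argument in the proof handles any finite number of classes, disjoint or not.

**Lemma 5.** *Let $c\in\mathbb N$ and $\mathbf S\in PCL^c$. Then there is an effective sequence $K_0,K_1,\ldots$ of CMs such that*

(1) *on every input, $K_b$ outputs at most $c+1$ hypotheses,*

(2) *$K_b$ classifies every $f\in S$ that has a program $j\le b$.*

*Proof.* Take the machines $N_e$ from Lemma 1. Given $e$, run $N_e$ on the values of $\varphi_e$. Delete immediate repetitions from its list of hypotheses, and keep at most the first $c+1$ entries. Let $w(e,t)$ be the list obtained after $t$ steps of this procedure. Then $w(e,0)$ is empty, and each step appends at most one entry. If $\varphi_e\in S$, the final list is nonempty and its last entry is correct for $\varphi_e$, since $\varphi_e$ is its own majorant.

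Let $W$ be the finite set of all lists over $\{0,\ldots,k-1\}$ of length at most $c+1$. For $w\in W$, let $W_w$ consist of $w$ and its extensions in $W$. Fix $b$. A *plan* is a mapping $\pi\colon W\to\{0,\ldots,b\}$.

By the recursion theorem with parameters, we can compute from $b$ and $\pi$ a program $e=e(b,\pi)$ for the union of the following finite sequences $\sigma_t$. Let $\sigma_0$ be empty. With $j=\pi(w(e,t))$ and $x=|\sigma_t|$, put
$$\sigma_{t+1}=\begin{cases}\sigma_t\,\varphi_j(x),&\text{if }\Phi_j(x)\le t,\\ \sigma_t,&\text{otherwise.}\end{cases}$$

Let $f$ be the input. We say that $\pi$ *reaches* $w$ iff there is a $t$ such that $w(e(b,\pi),t)=w$ and $\sigma_t$ is an initial segment of $f$. We call $w$ *full* iff every mapping from $W_w$ to $\{0,\ldots,b\}$ is the restriction of a plan that reaches $w$. The empty list is full. Since there are only finitely many plans, fullness is semidecidable from $b$, $w$ and the values of $f$.

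The machine $K_b$ keeps a full list $w$, initially the empty one. It searches for a hypothesis $v$ such that $wv$ belongs to $W$ and is full. When it finds one, it outputs $v$, replaces $w$ by $wv$, and searches again. Assertion (1) is immediate.

For (2), let $f=\varphi_j\in S$ with $j\le b$, and let $w$ be the last list kept by $K_b$. No list $wv\in W$ is full. For each such list choose a mapping $\pi_v$ on $W_{wv}$ that is not the restriction of any plan reaching $wv$. The sets $W_{wv}$ are pairwise disjoint and do not contain $w$. Since $w$ is full, some plan $\pi$ reaches $w$, satisfies $\pi(w)=j$, and extends all $\pi_v$. Hence $\pi$ reaches none of the lists $wv$.

Put $e=e(b,\pi)$, and take $t$ such that $w(e,t)=w$ and $\sigma_t$ is an initial segment of $f$. As $\pi(w)=j$, the sequence $\sigma_{t+1}$ is an initial segment of $f$, too. Then $w(e,t+1)=w$, for otherwise $\pi$ would reach some $wv$. By induction the same is true at all later steps. Since $\varphi_j$ is total, the lengths of the $\sigma_t$ are unbounded. Hence $\varphi_e=f$, and $w$ is the final list for $e$. Thus $w$ is nonempty and its last entry is correct for $f$. This entry is the last hypothesis of $K_b$. ☒

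The second step removes the bound $b$ at the price of forming a team.

**Theorem 6.** *Let $c\in\mathbb N$ and $\mathbf S\in PCL^c$. Then there are CMs $M_0,\ldots,M_c$ such that*

(1) *for every $f\in S$ there is an $r\le c$ such that $M_r(f^n)$ is correct for $f$ for almost all $n$,*

(2) *if $\mathbf S$ is disjoint, then the team $M_0,\ldots,M_c$ classifies $\mathbf S$, and so $\mathbf S$ is classifiable with probability $1/(c+1)$.*

*Proof.* Number the hypotheses of each machine $K_b$ from Lemma 5 by $0,1,\ldots$. The machine $M_r$ simulates all $K_b$ on its input by dovetailing. Whenever one of them produces its hypothesis number $r$, the machine $M_r$ outputs that hypothesis.

Let $f=\varphi_j\in S$. Every $K_b$ with $b\ge j$ outputs at least one hypothesis on $f$. Hence there is a largest $r\le c$ such that infinitely many $K_b$ produce a hypothesis number $r$. Almost all of these machines have $b\ge j$ and produce no further hypothesis. By Lemma 5(2), their hypothesis number $r$ is correct. Thus $M_r$ outputs infinitely many hypotheses, almost all of them correct. This proves (1).

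If $\mathbf S$ is disjoint, only one hypothesis is correct for $f$, and (2) follows. ☒

For $c=0$ we see that every disjoint problem in $PCL^0$ belongs to $CL$. Hence the mind change in Corollary 4(3) cannot be saved. More generally, the problem of Theorem 3 lies in $PCL^c\setminus PCL^{c-1}$, and the smallest team classifying it has exactly $c+1$ members.

The restriction on the oracle in Theorem 3 cannot be weakened either.

**Theorem 7.** *If $X$ is high, then $PCL^*\subseteq CL[X]$.*

*Proof.* Take the machines $N_e$ from Lemma 1 and the learner from (F2). Let $e_n$ be the conjecture of the learner after $n$ steps on $f$. For $n=0,1,\ldots$ output $N_{e_n}(f^n)$, provided that $e_n$ exists and this value is not "?". For $f\in S$, the conjectures converge to an $e$ with $\varphi_e=f$, and $N_e$ classifies $f$. ☒

Together, these results give the exact size of the gap. For $c=*$ we read $\min\{k,c+1\}$ as $k$.

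**Corollary 8.** *Let $k\ge2$, $c\in\mathbb N\cup\{*\}$, and let $X$ be any oracle. The largest $\gamma$ such that every disjoint problem in $PCL^c$ with $k$ classes is classifiable with oracle $X$ and probability $\gamma$ equals*
$$\gamma=\begin{cases}1,&\text{if }X\text{ is high},\\[2pt] 1/\min\{k,c+1\},&\text{otherwise.}\end{cases}$$

*Proof.* The stated probability is achieved by Theorem 7, by Theorem 6, or by blind guessing. It remains to show optimality if $X$ is not high and $m=\min\{k,c+1\}\ge2$. Take the problem with $m$ classes from Theorem 3 and add $k-m$ empty classes. The result belongs to $PCL^{m-1}\subseteq PCL^c$. Hypotheses naming an empty class can be suppressed, so the bound $1/m$ of Theorem 3(2) still applies. ☒

The proofs in this section run $N_e$ only on $\varphi_e$ itself. Hence Corollary 8 remains true for the larger collection of problems that are solvable with $c$ mind changes from a program for the input.

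## 5. Disjoint Classes versus Overlapping Classes

If the classes overlap, the successful machine in Theorem 6(1) may alternate forever between correct hypotheses. We show that this cannot be avoided even for $c=0$, and we characterize the oracles that restore convergence.

**Theorem 9.** *There is a problem $(C_0,C_1)\in PCL^0$ with $C_0\cup C_1=\mathcal R$ such that, for every oracle $X$, the following are equivalent:*

(1) *$X$ computes an r-cohesive set,*

(2) *$PCL^0\subseteq CL[X]$,*

(3) *$(C_0,C_1)\in CL[X]$.*

*Proof.* Let $\operatorname{par}(f,a)$ be the parity of the last nonzero entry of $f^a$, and $0$ if there is none. For $v\in\{0,1\}$ put
$$C_v=\{f\in\mathcal R\mid\text{there is a total }a\text{ with }f\le T_a\text{ and }\operatorname{par}(f,a)=v\}.$$
If $\varphi_e\in\mathcal R$ and $f\in\mathcal R_{\le\varphi_e}$, then $\operatorname{par}(f,e+1)$ is correct for $f$. Hence $C_0\cup C_1=\mathcal R$, and $(C_0,C_1)\in PCL^0$ by Lemma 1. In particular, (2) implies (3).

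*Claim 1.* (1) implies (2).

Let $Y$ be an $X$-recursive r-cohesive set, and let $\mathbf S\in PCL^0$. Take $M_0$ from Theorem 6. For $f\in S$, the function $r\mapsto M_0(f^r)$ is recursive and has finite range. Therefore it takes one value on almost all of $Y$, and by Theorem 6(1) this value is correct. Thus $\mathbf S$ is classified by the machine that outputs $M_0(f^r)$ for the numbers $r\in Y$ in increasing order, omitting "?".

*Claim 2.* (3) implies (1).

Suppose that $M$ classifies $(C_0,C_1)$ with oracle $X$, and that $X$ computes no r-cohesive set. By (F3), $X$ is not high.

Call $(z,n,v)$ an *$s$-test* iff $z\in B_s$, $n\le s$, and $\operatorname{par}(z,a)=v$ for all $a\in[n,s]$. In this case $\operatorname{par}(z,a)=v$ holds for all $a\ge n$. Let $D(s)$ be the least $t$ such that every $s$-test satisfies at least one of the following:

(i) there is an $a\le n$ with $T_a(s)\le t$ and $z\le_sT_a$,

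(ii) $M(z^r)=v$ for some $r\in[s,t]$.

If (i) fails for all $t$, then every total $a$ with $z\le T_a$ exceeds $n$. Hence $z\notin C_{1-v}$, so $M$ converges to $v$ on $z$, and (ii) holds for all large $t$. Therefore $D$ is total and $X$-recursive.

Apply Lemma 2 to $D$. The set $L$ is infinite and $X$-recursive, and hence not r-cohesive. Choose $\chi\in\mathcal R_{0,1}$ taking both values infinitely often on $L$. Put $\beta(i)=\chi(l)$ for $i\in I_l$, and $\beta(i)=0$ for $i<u_0$. Let $g$ be the corresponding function.

For $l\in L$ take $i$ and $z$ from Lemma 2(3). By Lemma 2(1), the triple $(z,n_l,\chi(l))$ is an $s_i$-test. Put $t=D(s_i)$. Then $t<s_{i+1}$, and $z$ agrees with $g$ below $s_{i+1}$. Alternative (i) contradicts Lemma 2(2). Thus $M(g^r)=\chi(l)$ for some $r\ge s_i\ge n_l$.

It follows that $M(g^r)$ takes both values infinitely often. This is impossible, since $g\in\mathcal R=C_0\cup C_1$. ☒

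No recursive set is r-cohesive, so $(C_0,C_1)\in PCL^0\setminus CL$. Thus disjointness is necessary in Theorem 6(2). On the other hand, by (F3) some non-high oracle solves all problems in $PCL^0$. Hence overlapping classes create a strictly smaller gap than a single mind change does.

## 6. Conclusions and Open Problems

We have determined what uniform classifiability of predicates guarantees for arbitrary recursive functions. By Theorems 3, 6, 7 and 9, the oracles that suffice for deterministic classification are exactly the following.

| Problems | Oracles solving all of them |
|---|---|
| disjoint problems in $PCL^0$ | all oracles |
| all problems in $PCL^0$ | oracles computing an r-cohesive set |
| disjoint problems, or all problems, in $PCL^c$ for $c\ge1$ or $c=*$ | high oracles |

For $k$ disjoint classes and any oracle that is not high, the optimal success probability is $1/\min\{k,c+1\}$.

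Two questions remain. First, we have not determined the optimal success probability for overlapping classes. Second, our results describe the worst case over a collection of problems. A structural characterization of the individual problems in $PCL^c\setminus CL$ would give a more complete answer to the question of Smith, Wiehagen and Zeugmann.

## 7. References

Adleman, L., and Blum, M. (1991), Inductive inference and unsolvability, *Journal of Symbolic Logic* **56**, 891–900.

Case, J., Kinber, E., Sharma, A., and Stephan, F. (2004), On the classification of recursive languages, *Information and Computation* **192**, 15–40.

Freivalds, R.V., and Wiehagen, R. (1979), Inductive inference with additional information, *Journal of Information Processing and Cybernetics (EIK)* **15**, 179–184.

Friedberg, R.M. (1958), Un contre-exemple relatif aux fonctionnelles récursives, *Comptes Rendus de l'Académie des Sciences* **247**, 852–854.

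Gasarch, W., Pleszkoch, M.G., Stephan, F., and Velauthapillai, M. (1998), Classification using information, *Annals of Mathematics and Artificial Intelligence* **23**, 147–168.

Gold, E.M. (1967), Language identification in the limit, *Information and Control* **10**, 447–474.

Hoyrup, M. (2015), A Rice-like theorem for primitive recursive functions, arXiv:1503.05025.

Hoyrup, M., and Rojas, C. (2015), On the information carried by programs about the objects they compute, *in* "Proceedings STACS 2015," LIPIcs 30, pp. 447–459. Theorem numbers refer to arXiv:1409.6977.

Jockusch, C.G. (1973), Upward closure and cohesive degrees, *Israel Journal of Mathematics* **15**, 332–335.

Jockusch, C.G., and Stephan, F. (1993), A cohesive set which is not high, *Mathematical Logic Quarterly* **39**, 515–530; correction in **43** (1997), 569.

Kleene, S.C. (1952), Recursive functions and intuitionistic mathematics, *in* "Proceedings International Congress of Mathematicians 1950," Vol. 1, pp. 679–685.

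Kreisel, G., Lacombe, D., and Shoenfield, J.R. (1957), Fonctionnelles récursivement définissables et fonctionnelles récursives, *Comptes Rendus de l'Académie des Sciences* **245**, 399–402.

Martin, D.A. (1966), Classes of recursively enumerable sets and degrees of unsolvability, *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* **12**, 295–310.

Pitt, L. (1989), Probabilistic inductive inference, *Journal of the ACM* **36**, 383–433.

Smith, C.H. (1982), The power of pluralism for automatic program synthesis, *Journal of the ACM* **29**, 1144–1165.

Smith, C.H., Wiehagen, R., and Zeugmann, T. (1997), Classifying predicates and languages, *International Journal of Foundations of Computer Science* **8**, 15–41.

Stephan, F. (2001), On one-sided versus two-sided classification, *Archive for Mathematical Logic* **40**, 489–513.

Wiehagen, R., and Smith, C.H. (1995), Generalization versus classification, *Journal of Experimental and Theoretical Artificial Intelligence* **7**, 163–174.
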